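# Near-Best Approximation on Adaptive Sparse Grids in Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study approximation by tensor product wavelets whose index sets contain the parents of each index in every coordinate ("adaptive sparse grids," or multi-trees). We give a thresholding scheme which selects such a set with $n$ indices, using $O(n)$ local errors and $O(n)$ operations. Its squared coefficient error is at most $n/(n-N)$ times that of the best such set with $N<n$ indices, in every dimension. We identify the associated approximation spaces in $L_2$ and $H^1$. For strongly convex variational problems whose gradient is Lipschitz on bounded sets, we obtain an instance optimal adaptive method. For $-\Delta u+u+\beta u^3=f$ on $[0,1]^d$ ($\beta\ge0$, and $\beta=0$ if $d\ge4$), the method has optimal complexity, provided that the spline wavelets have enough vanishing moments and $f$ can be approximated at the same rate and cost.

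*AMS classification:* 41A25, 41A63, 65N12, 65T60, 65Y20.

*Key words and phrases:* Sparse grids, Tree approximation, Tensor product wavelets, Approximation spaces, Instance optimality.

## 1. Introduction

The subject of this paper is the adaptive choice of a sparse grid. Let $\{\psi_I\}$ be a wavelet basis on $[0,1]$ indexed by a tree $T$, and let $\psi_\lambda$, $\lambda\in T^d$, be the tensor products. Nitsche [20] determined which functions can be approximated at a given rate by $N$ arbitrary terms of this basis. In $L_2$ they form tensor products of univariate Besov spaces, and in $H^1$ intersections of such products. For later work on these spaces and on the elliptic singularities they contain, see [11], [16], [24].

Sparse grid algorithms, however, do not use arbitrary index sets. They use sets which contain, with every index, its parent in each coordinate, because on these sets hierarchical transforms and stiffness matrices can be applied in linear time [1], [7]. We call such sets *grids*. The benchmark for an adaptive sparse grid method is therefore
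$$\inf\Big\{\Big\|f-\sum_{\lambda\in\Lambda}c_\lambda\psi_\lambda\Big\| : \Lambda\text{ a grid},\ \#\Lambda\le N,\ c_\lambda\in\mathbf R\Big\}.$$
Taking the largest coefficients and adding their ancestors does not reach this benchmark, since the ancestors may be far more numerous.

For $d=1$, Binev and DeVore [6] showed how to grow a near-best tree from a proportional number of local errors; see also [5]. Their algorithm underlies the optimal wavelet methods for nonlinear problems in [9]. It depends on the fact that incomparable nodes have no common descendants, which is false for $d\ge2$.

The multi-tree solvers of Kestler and Stevenson [18] and of Rekatsinas and Stevenson [22] attain the best rate if each step enlarges the grid by a nearly minimal set. To our knowledge, no procedure of linear cost was known for this step. For a finite vector, near-best grids can be obtained from minimum cuts [21], but this requires all coefficients in advance and a maximum flow computation.

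We solve the near-best approximation problem for all $d$. Our scheme works from the coarsest index downward, and its cost is proportional to the size of its output (Theorem 2). Its near-best constant does not depend on $d$. A variant finds nearly minimal enlargements in linear time (Theorem 3). In contrast, finding an exactly best grid is NP-hard already for $d=2$ (Proposition 1).

We then describe the approximation spaces for grids (Theorem 4). They are obtained from Nitsche's spaces by replacing the squared coefficients with their monotone regression.

Finally, we turn to elliptic equations. We construct a method which never removes an index and is *instance optimal*: for every solution and at every step, its error is at most a constant times the best error attainable with a fixed fraction of the indices (Theorem 5). This holds for strongly convex energies whose gradient is Lipschitz on bounded sets, with constants depending only on the condition number. For a linear model equation in any dimension, and a cubic one in dimensions $d\le3$, the total work is optimal as well, under assumptions on the basis and the data stated in Theorem 6.

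## 2. Notions from Tree Approximation

Let $T$ be an infinite rooted tree in which every node has at most $s$ children. The depth of $I\in T$ is $|I|$, with depth $0$ at the root, and the parent of $I$ is $I^-$. We write $I\preceq K$ if $I$ lies on the path from the root to $K$.

We order $T^d$ coordinatewise and call $\nu$ an *ancestor* of $\mu$ if $\nu\preceq\mu$. A *grid* is a finite, possibly empty, subset of $T^d$ which contains all ancestors of its elements. The set $T^0$ is a single point. For $b\ge0$ and $\Gamma\subset T^d$ we write $b(\Gamma)=\sum_{\lambda\in\Gamma}b(\lambda)$ and $\Gamma^c=T^d\setminus\Gamma$.

The norm of $\ell_2(T^d)$ is denoted by $\|\cdot\|$. For $c\in\ell_2(T^d)$ put $e(\lambda)=c_\lambda^2$ and
$$\sigma_N(c):=\inf\{e(\Gamma^c)^{1/2}:\Gamma\text{ a grid},\ \#\Gamma\le N\}.$$
For $\alpha>0$ and $0<q\le\infty$, the space $G^\alpha_q$ consists of all $c$ for which
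$$\|c\|_{G^\alpha_q}:=\|c\|+\Big(\sum_{N\ge1}\big(N^\alpha\sigma_N(c)\big)^q\frac1N\Big)^{1/q}$$
is finite, with a supremum if $q=\infty$. If arbitrary sets $\Gamma$ are admitted, we write $\sigma_N^*$ and $A_q^\alpha$. The following result is classical [12, Theorem 4].

**Theorem 1.** *The space $A_q^\alpha$ is the Lorentz space $\ell_{\tau,q}$, $\tau^{-1}=\alpha+\frac12$, with equivalent quasi-norms.*

Next we define the information that our scheme uses. If $\lambda\in T^d$ is not the root, let $i$ be the last coordinate in which $\lambda_i$ is not the root, and set
$$Q(\lambda):=\{\mu\in T^d:\mu_1=\lambda_1,\dots,\mu_{i-1}=\lambda_{i-1},\ \mu_i\succeq\lambda_i\}.$$
For the root, set $Q(\lambda)=T^d$. We call $e(Q(\lambda))$ a *local error*.

Joining each $\lambda$ to its parent in coordinate $i$ defines a spanning tree of $T^d$, and $Q(\lambda)$ is the subtree below $\lambda$. Every nonempty grid is a rooted subtree of this spanning tree. Hence, if $e$ is supported in a grid $\Xi$, all nonzero local errors can be tabulated with $\#\Xi$ additions.

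An arithmetic operation, a comparison, and an access to an entry with a given index each count as one operation. Constants in $O(\cdot)$ and $\lesssim$ may depend on $d$ and $s$.

## 3. Tensor Product Wavelet Bases

We assume that

(W1) $\{\psi_I:I\in T\}$ is a Riesz basis of $L_2([0,1])$, and $\{2^{-|I|}\psi_I\}$ is a Riesz basis of $H^1([0,1])$.

Put $h(\lambda)=\max_i|\lambda_i|$. Then
$$\psi_\lambda:=\psi_{\lambda_1}\otimes\dots\otimes\psi_{\lambda_d}\qquad\text{and}\qquad\Psi_\lambda:=2^{-h(\lambda)}\psi_\lambda$$
are Riesz bases of $L_2([0,1]^d)$ and $H^1([0,1]^d)$, respectively; see [20, Section 6]. In either space, the error of best approximation on grids with at most $N$ indices is equivalent to $\sigma_N(c)$, where $c$ is the coefficient vector. We write $G_q^\alpha(L_2)$ and $G_q^\alpha(H^1)$ for the corresponding function spaces.

**Example.** Take the Haar system, with the constant function as the root. Let $\lambda$ and $i$ be as in the definition of $Q(\lambda)$. Integrate $f$ against $\psi_{\lambda_1}\otimes\dots\otimes\psi_{\lambda_{i-1}}$ to obtain a function $g(x_i,\dots,x_d)$. Then $e(Q(\lambda))$ is the squared $L_2$ error on $\operatorname{supp}\psi_{\lambda_i}\times[0,1]^{d-i}$ made by replacing $g$ with its mean in $x_i$. For $d=1$ this is the usual local error of tree approximation.

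Two further assumptions are needed only in Section 7. There are $C>0$, $D\in\mathbf N$, and points $\xi_I\in[0,1]$ with the following properties.

(W2) The support of $\psi_I$ and the point $\xi_{I^-}$ lie within distance $C2^{-|I|}$ of $\xi_I$. An interval of length $2^{-j}$ contains $\xi_I$ for only $O(1)$ nodes of depth $j$. Each $\psi_I$ is a continuous piecewise polynomial of degree at most $D$ with $O(1)$ knots, and $\|\psi_I\|_\infty+2^{-|I|}\|\psi_I'\|_\infty\lesssim2^{|I|/2}$.

(W3) If $\operatorname{dist}(\xi_I,\{0,1\})>C2^{-|I|}$, then $\psi_I$ is orthogonal to all polynomials of degree at most $3D$.

The continuous spline wavelets of [10] with sufficiently many vanishing moments satisfy (W1)–(W3). The finitely many scaling functions are placed at the top of the tree.

## 4. A Thresholding Scheme on Products of Trees

The scheme is best understood in terms of payments. Every index has a budget and a price. The price of an index is charged to its descendants, in proportion to what they have left. The indices are treated in lexicographic order, which allows the charges to be computed one coordinate at a time.

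**Definition 1.** A *price* is a function $p:T^d\to[0,1]$ which equals $1$ outside a finite set and whose zero set $Z$ is a grid. A *budget* is a nonnegative $b\in\ell_1(T^d)$.

**Definition 2.** We define $(x,a)=\mathrm{SWEEP}_d(b,p)$ recursively. For $d=0$ put $a=\min(b,p)$ and
$$x=\begin{cases}1&\text{if }p=0,\\ 0&\text{if }p>0\text{ and }b\le p,\\ 1-p/b&\text{if }b>p>0.\end{cases}$$
For $d\ge1$ write indices as $(\lambda',I)\in T^{d-1}\times T$. Run through $I\in T$ from the root downward, with $x_{I^-}\equiv1$ when $I$ is the root, and put
$$b_I(\lambda')=x_{I^-}(\lambda')\sum_{K\succeq I}b(\lambda',K),\qquad(y_I,a_I)=\mathrm{SWEEP}_{d-1}\big(b_I,p(\cdot,I)\big),\qquad x_I=x_{I^-}\,y_I.\tag{1}$$
The result is $x(\lambda',I)=x_I(\lambda')$ and $a(\lambda',I)=a_I(\lambda')$.

Here $x(\mu)\in[0,1]$ is the fraction of its budget that $\mu$ keeps, and $a(\nu)$ is the amount that $\nu$ receives.

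**Lemma 1.** *Let $(x,a)=\mathrm{SWEEP}_d(b,p)$ and $\Lambda=\operatorname{supp}x$.*

(a) *There are $\pi(\mu,\nu)\ge0$, vanishing unless $\nu\preceq\mu$, such that*
$$\sum_\nu\pi(\mu,\nu)=(1-x(\mu))\,b(\mu),\qquad\sum_\mu\pi(\mu,\nu)=a(\nu).$$

(b) *We have $a\le p$, with equality on $\Lambda$.*

(c) *The set $\Lambda$ is a grid, $x=1$ on $Z$, and every element of $\Lambda\setminus Z$ is an ancestor of an element of $\operatorname{supp}b$.*

(d) *If $a(\nu)>0$, then all ancestors of $\nu$ other than $\nu$ belong to $\Lambda$.*

*Consequently, for every grid $\Gamma$,*
$$b(\Gamma\setminus\Lambda)\le a(\Gamma)\le p(\Gamma),\tag{2}$$
$$p(\Lambda)\le a(T^d)\le p(\Gamma)+b(\Gamma^c).\tag{3}$$

**Proof.** For $d=0$, statements (a)–(d) follow from the definition. Assume that they hold in dimension $d-1$, and let $\pi_I$ belong to the call in (1).

(a) For $K\succeq I$ set
$$\pi\big((\mu',K),(\nu',I)\big)=\pi_I(\mu',\nu')\,\frac{b(\mu',K)}{\sum_{K'\succeq I}b(\mu',K')},$$
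and set $\pi=0$ otherwise. If the denominator vanishes, so does $\pi_I(\mu',\cdot)$, and we read the expression as zero. Summation over $K$ and $\mu'$ gives $a_I(\nu')$. Summation over $\nu'$ gives
$$(1-y_I(\mu'))\,x_{I^-}(\mu')\,b(\mu',K)=\big(x_{I^-}(\mu')-x_I(\mu')\big)\,b(\mu',K).$$
The sum of these terms over $I\preceq K$ telescopes to $(1-x_K(\mu'))\,b(\mu',K)$.

(b) This follows from the induction hypothesis, since $x_I(\nu')>0$ implies $y_I(\nu')>0$.

(c) The sets $\operatorname{supp}x_I=\bigcap_{K\preceq I}\operatorname{supp}y_K$ are grids in $T^{d-1}$ and decrease along $T$. Hence $\Lambda$ contains the ancestors of its elements. It is finite because $p(\Lambda)=a(\Lambda)\le b(T^d)$.

If $(\lambda',I)\in Z$, then $y_K(\lambda')=1$ for all $K\preceq I$, so $x_I(\lambda')=1$. If $(\lambda',I)\in\Lambda\setminus Z$, then $b_I(\mu')>0$ for some $\mu'\succeq\lambda'$. Thus $b(\mu',K)>0$ for some $K\succeq I$.

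(d) Let $a_I(\nu')>0$. By (a) in dimension $d-1$, we have $b_I(\mu')>0$ for some $\mu'\succeq\nu'$. Therefore $x_{I^-}$ is positive at $\mu'$, and hence at all ancestors of $\nu'$. This covers the ancestors of $(\nu',I)$ whose last coordinate differs from $I$. At the ancestors of $\nu'$ other than $\nu'$, the function $y_I$ is positive by induction, and so is $x_I$.

Finally, let $\Gamma$ be a grid. Its elements pay only to elements of $\Gamma$, so together they pay at most $a(\Gamma)\le p(\Gamma)$. Those outside $\Lambda$ pay their whole budget, which gives (2). The elements of $\Gamma^c$ pay at most $b(\Gamma^c)$, which gives (3). ∎

**Lemma 2.** (a) *Let $p\equiv1$ and $n=\#\Lambda$. Then $x$ can be computed from at most $1+sdn$ of the sums $b(Q(\lambda))$ in at most $C_0(d+1+sd^2n)$ operations, where $C_0$ is an absolute constant.*

(b) *Let $p$ be any price, and let $b$ be supported in a grid $\Xi\supset Z$. Given a list of $\Omega=\Xi\setminus Z$, the restrictions of $x$ and $a$ to $\Omega$ can be computed in $O(1+\#\Omega)$ operations. Outside $\Omega$ we have $a=0$ and $x=\mathbf 1_Z$.*

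**Proof.** (a) Put $\Lambda_I=\operatorname{supp}x_I$. Only the root and the nodes $I$ with $\Lambda_{I^-}\ne\emptyset$ need to be visited. There are at most $1+sn$ of them.

If $I$ is the root, then $b_I(Q(\lambda'))=b(Q(\lambda',I))$, so the recursive call uses sums of the permitted kind.

Otherwise $b_I$ is supported in $\Lambda_{I^-}$, where it equals $x_{I^-}(\lambda')\,b(Q(\lambda',I))$. We request these $\#\Lambda_{I^-}$ sums and tabulate all $b_I(Q(\cdot))$ as in Section 2. The recursive call then needs no further requests. By Lemma 1(c), $\operatorname{supp}y_I\subset\Lambda_{I^-}$, so $\operatorname{supp}y_I=\Lambda_I$.

Since $\sum_I\#\Lambda_I=n$, the last coordinate adds at most $sn$ requests to those made by the call at the root. This proves the first bound. If a call in dimension $d-1$ with output size $n'$ costs at most $C_1d+B_{d-1}n'$, then a call in dimension $d$ costs at most
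$$C_1+C_1sn+C_1d(1+sn)+B_{d-1}n.$$
We may thus take $B_d=B_{d-1}+C_1s(d+1)$, which proves the second bound.

(b) The last assertion follows from Lemma 1. We show by induction that the restrictions to $\Omega$ can be computed at the stated cost from the values of $b$ and $p$ on $\Omega$ alone.

A descendant of an element of $\Omega$ is not in $Z$. For $(\lambda',I)\in\Omega$, the sum in (1) therefore involves only entries in $\Omega$. All these sums are found in one upward pass along the last coordinate.

The factor $x_{I^-}(\lambda')$ either equals $1$ or belongs to an element of $\Omega$ that has already been treated. Each slice $\Omega_I=\Xi_I\setminus Z_I$ is a difference of grids, and $b_I$ is supported in $\Xi_I$. We apply the induction hypothesis to the nonempty slices, whose sizes add up to $\#\Omega$. ∎

**Theorem 2.** *Let $c\in\ell_2(T^d)$, $e=c^2$, and $t>0$. Let $\Lambda_t$ be the grid produced by $\mathrm{SWEEP}_d(te,1)$, and let $n=\#\Lambda_t$. Then*
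$$e(\Lambda_t^c)\le\frac{n}{n-N}\,\sigma_N(c)^2\qquad\text{for all }0\le N<n.\tag{4}$$
*The grid is computed from at most $1+sdn$ local errors in at most $C_0(d+1+sd^2n)$ operations.*

*Suppose that $\eta>0$ and $\sigma_N(c)^2\le\eta/2$ for some $N\ge1$. If $t$ runs through $1/\eta,2/\eta,4/\eta,\dots$ until $e(\Lambda_t^c)\le\eta$, then the final grid has at most $3N$ elements.*

**Proof.** Apply (2) and (3), and take the infimum over all grids with at most $N$ elements. This gives
$$e(\Lambda_t^c)\le\sigma_N(c)^2+N/t,\qquad n\le N+t\,\sigma_N(c)^2.$$
For $N<n$, the second inequality says that $1/t\le\sigma_N(c)^2/(n-N)$. Inserting this into the first proves (4). The cost is given by Lemma 2(a).

In the last assertion, the first inequality shows that the search stops with $t\le4N/\eta$. The second then gives $n\le3N$. ∎

**Remark 1.** For $d=1$, formula (1) reduces to
$$x(I)=\Big(1-\frac1t\sum_{K\preceq I}\frac1{e(Q(K))}\Big)_+.$$
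The scheme then thresholds Binev's modified error, and (4) is essentially his estimate [5]. Working through the coordinates one at a time is modeled on the unidirectional principle for sparse grids [1]. Bounding a solution by payments is the pricing method of Bar-Yehuda and Even [3]. Weights are passed to predecessors in a related way in scheduling [17].

The next result concerns finite vectors. It treats a prescribed tolerance in linear time and counts only the indices that are added to a given grid.

**Theorem 3.** *Let $\Lambda\subset\Xi$ be grids, let $e\ge0$ be supported in $\Xi$, and let $\eta>0$ and $0<\vartheta<1$. Put*
$$N^*=\min\{\#(\Gamma\setminus\Lambda):\Gamma\supset\Lambda\text{ a grid},\ e(\Gamma^c)\le\vartheta\eta\}.$$
*In $O(1+\#(\Xi\setminus\Lambda))$ operations one can compute a grid $\Lambda'$ with $\Lambda\subset\Lambda'\subset\Xi$ and*
$$e(\Lambda'^{\,c})\le\eta,\qquad\#(\Lambda'\setminus\Lambda)\le\frac{8N^*}{1-\vartheta}.$$

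**Proof.** If $e(\Lambda^c)\le\eta$, return $\Lambda$. Otherwise let $p=\mathbf 1_{\Lambda^c}$ and $\Xi_0=\Xi$. Given $\Xi_i$, put $m_i=\#(\Xi_i\setminus\Lambda)$, and let $\Xi_{i+1}$ be the grid produced by
$$\mathrm{SWEEP}_d\Big(\frac{m_i}{4\eta}\,e\,\mathbf 1_{\Xi_i},\ p\Big).$$
Then $\Lambda\subset\Xi_{i+1}\subset\Xi_i$. Continue if $m_{i+1}\le m_i/2$ and $e(\Xi_{i+1}^c)\le\eta$. Otherwise return $\Xi_i$.

The returned grid meets the tolerance, and in particular $m_i\ge1$. By Lemma 2(b), the total cost is $O(\sum_lm_l)=O(m_0)$.

Let $\Gamma$ attain $N^*$. By (3), $m_{i+1}\le N^*+m_i/4$. If the first test fails, it follows that $m_i<4N^*$. If the second test fails, we apply (2) in every round and use $m_l\ge2^{i-l}m_i$ to obtain
$$\eta<e(\Gamma^c)+\sum_{l\le i}e\big(\Gamma\cap(\Xi_l\setminus\Xi_{l+1})\big)\le\vartheta\eta+\sum_{l\le i}\frac{4\eta N^*}{m_l}\le\vartheta\eta+\frac{8\eta N^*}{m_i}.$$
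In both cases $m_i\le8N^*/(1-\vartheta)$. ∎

For $d=1$, a best tree for a finite vector can be found by dynamic programming. In two variables the situation is different.

**Proposition 1.** *Let $T$ be the binary tree and $d=2$. It is NP-hard to compute $\sigma_N(c)^2$ for a vector $c$ with entries in $\{0,1\}$ on an explicitly listed grid.*

**Proof.** It is NP-complete to decide whether a bipartite graph with $n+n$ vertices contains a complete bipartite subgraph with $k+k$ vertices [15, problem GT24].

Put $S=20n^2$. Choose a subtree of $T$ which starts with a path of $S$ nodes, branches through at most $2n$ nodes, and continues with $n$ disjoint paths of $S$ nodes. Let $I_1,\dots,I_n$ be the ends of these paths. Set $c=1$ at $(I_i,I_j)$ for each edge $ij$, and $c=0$ elsewhere.

Consider $m\ge1$ edges which meet $k_1$ left and $k_2$ right vertices. The smallest grid containing the corresponding indices has $S^2(1+k_1+k_2+m)$ elements with neither coordinate in the branching part. It has at most $4n((n+1)S+2n)<S^2$ further elements.

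Hence a grid with fewer than $S^2((k+1)^2+1)$ elements can contain $k^2$ edges if and only if some $k^2$ edges satisfy $k_1+k_2\le2k$. Since $k^2\le k_1k_2$, this means that $k_1=k_2=k$ and that the subgraph is complete. ∎

## 5. Approximation in $L_2$ and $H^1$

Let $\mathcal C$ be the closed convex cone of nonnegative $g\in\ell_2(T^d)$ with $g(\nu)\ge g(\mu)$ whenever $\nu\preceq\mu$.

**Definition 3.** For $c\in\ell_2(T^d)$, let $\bar e$ be the metric projection of $e=c^2$ onto $\mathcal C$, and put $c^\sharp=\bar e^{\,1/2}$.

**Lemma 3.** *For all $t>0$,*
$$\mathcal K(t):=\min_{\Gamma\text{ a grid}}\big(\#\Gamma+t\,e(\Gamma^c)\big)=\sum_\lambda\min\big(1,t\,\bar e(\lambda)\big).\tag{5}$$

**Proof.** The projection satisfies $\langle e-\bar e,\bar e\rangle=0$ and $\langle e-\bar e,g\rangle\le0$ for $g\in\mathcal C$. Taking $g=\mathbf 1_\Gamma$ gives $e(\Gamma)\le\bar e(\Gamma)$ for all grids.

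The level sets $\Gamma_y=\{\bar e>y\}$, $y>0$, are grids. The function $y\mapsto e(\Gamma_y)-\bar e(\Gamma_y)$ is nonpositive and right-continuous, and its integral is $\langle e-\bar e,\bar e\rangle=0$. It therefore vanishes identically.

Letting $y\to0$ gives $\bar e(T^d)\le e(T^d)$. Exhausting $T^d$ by grids gives the reverse inequality. Hence $e(\Gamma^c)\ge\bar e(\Gamma^c)$ for all grids, with equality for the level sets. It follows that
$$\#\Gamma+t\,e(\Gamma^c)\ge\#\Gamma+t\,\bar e(\Gamma^c)\ge\sum_\lambda\min\big(1,t\,\bar e(\lambda)\big),$$
with equality for $\Gamma=\Gamma_{1/t}$. ∎

**Theorem 4.** *For every $c\in\ell_2(T^d)$ and $N\ge1$,*
$$\sigma_N^*(c^\sharp)\le\sigma_N(c),\qquad\sigma_{2N}(c)\le\sqrt2\,\sigma_N^*(c^\sharp).$$
*Assume* (W1), *and let $H$ be $L_2([0,1]^d)$ or $H^1([0,1]^d)$. For $\alpha>0$ and $0<q\le\infty$, a function with coefficient vector $c$ belongs to $G_q^\alpha(H)$ if and only if $c^\sharp\in\ell_{\tau,q}$, where $\tau^{-1}=\alpha+\frac12$.*

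*If $q=\tau$ and $\rho(\lambda)=\prod_i(|\lambda_i|+1)$, then*
$$\|c\|_{\ell_q}\le\|c^\sharp\|_{\ell_q}\le\|\rho^\alpha c\|_{\ell_q}.\tag{6}$$
*The second inequality is an equality for every single wavelet.*

**Proof.** The first estimate follows from $e(\Gamma^c)\ge\bar e(\Gamma^c)$. For the second, let $\eta>\sigma_N^*(c^\sharp)^2$ and $t=N/\eta$. Then (5) gives $\mathcal K(t)\le2N$, so a minimizing grid satisfies $\#\Gamma\le2N$ and $e(\Gamma^c)\le2\eta$. Theorem 1 now gives the characterization.

The number of ancestors of $\lambda$ is $\rho(\lambda)$. Testing $\mathcal K(t)$ with the smallest grid containing $\{\lambda:te(\lambda)>\rho(\lambda)\}$ gives the second inequality in
$$\sum_\lambda\min\big(1,te(\lambda)\big)\le\mathcal K(t)\le\sum_\lambda\min\big(\rho(\lambda),te(\lambda)\big).$$
The first follows from the definition of $\mathcal K$. The second is an equality if $c$ has one nonzero entry. Integrating against $t^{-q/2-1}\,dt$, and using (5) and $1-q/2=\alpha q$, we obtain (6). ∎

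**Remark 2.** The level set property used in Lemma 3 is classical in isotonic regression [4], and a related averaging is used for wavelet trees in [2].

For the bases and the range of $\alpha$ in [20, Theorem 5], the left side of (6) is equivalent to the quasi-norm of Nitsche's space $B_q^\alpha(L_q)\otimes_q\dots\otimes_qB_q^\alpha(L_q)$. Thus the restriction to grids costs at most logarithmic smoothness of order $\alpha$ in each variable. No smaller weight can replace $\rho^\alpha$ in (6).

## 6. An Instance Optimal Method

Let $\Phi:\ell_2(T^d)\to\mathbf R$ be differentiable, with gradient $F$ satisfying
$$\langle F(v)-F(w),v-w\rangle\ge\gamma\|v-w\|^2,\qquad\gamma>0.$$
Let $u$ be its minimizer, and fix $R\ge\|F(0)\|/\gamma$. We assume that $F$ has Lipschitz constant $L\ge\gamma$ on the ball $\|v\|\le4R$. Then
$$\frac\gamma2\|v-u\|^2\le\Phi(v)-\Phi(u)\le\frac{\|F(v)\|^2}{2\gamma},\qquad\Phi(v+z)\le\Phi(v)+\langle F(v),z\rangle+\frac L2\|z\|^2,\tag{7}$$
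where the last inequality holds for $v$ and $v+z$ in the ball. Put
$$\kappa=L/\gamma,\qquad\theta=\frac1{16\kappa^2},\qquad\omega=\frac1{24\kappa}.$$

**Algorithm.** Start with $\Lambda_0=\emptyset$, $w_0=0$, and $p_0\equiv1$. As long as $F(w_k)\ne0$, carry out the following steps.

1. Find $r_k$, supported in a grid $\Xi_k\supset\Lambda_k$, with $\|r_k+F(w_k)\|\le\omega\|r_k\|$. Put $e_k=r_k^2/\|r_k\|^2$.
2. Apply Theorem 3 to $\Lambda_k\subset\Xi_k$ and $e_k$, with $\eta=1-\theta$ and $\vartheta\eta=1-2\theta$. Call the result $\Lambda_k'$, and put $m_k=\#(\Lambda_k'\setminus\Lambda_k)$.
3. Compute $(x_k,a_k)=\mathrm{SWEEP}_d\big(\tfrac{\theta m_k}{32}e_k,\ p_k\big)$.
4. Put $\Lambda_{k+1}=\Lambda_k'\cup\{p_k-a_k\le\frac12\}$. Set $p_{k+1}=0$ on $\Lambda_{k+1}$ and $p_{k+1}=p_k-a_k$ elsewhere.
5. Let $w_{k+1}$ be $w_k+L^{-1}r_k\mathbf 1_{\Lambda_{k+1}}$, or any vector supported in $\Lambda_{k+1}$ with no larger value of $\Phi$, such as the Galerkin solution.

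Step 2 is the bulk criterion of [8], [14], restricted to grids. Steps 3 and 4 carry partial payments from one iteration to the next, and this is what gives instance optimality. Steps 2–4 cost $O(\#\Xi_k)$ operations.

By Lemma 1(b) and (d), the set $\{p_k-a_k\le\frac12\}$ is a grid. It follows by induction that the $\Lambda_k$ are increasing grids, and that $p_k$ is a price with zero set $\Lambda_k$ and $p_k>\frac12$ elsewhere.

**Theorem 5.** *At every step,*
$$\Phi(w_{k+1})-\Phi(u)\le\Big(1-\frac1{32\kappa^3}\Big)\big(\Phi(w_k)-\Phi(u)\big),\tag{8}$$
*and*
$$\|u-w_k\|\le4\kappa^{3/2}\sigma_N(u)\qquad\text{for all }N<2^{-14}\kappa^{-4}\,\#\Lambda_{k+1}.\tag{9}$$

**Proof.** Assume inductively that $\Phi(w_k)\le\Phi(0)$. By (7), $\|u\|\le R$ and $\|u-w_k\|\le R$. Put $g=r_k\mathbf 1_{\Lambda_{k+1}}$. Then $\|g\|\le\|F(w_k)\|/(1-\omega)\le2LR$, so $w_k+g/L$ lies in the ball.

Step 2 gives $\|g\|\ge\sqrt\theta\,\|r_k\|=6\omega\|r_k\|$. Hence $\langle F(w_k),g\rangle\le-\frac56\|g\|^2$, and (7) yields
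$$\Phi(w_k)-\Phi(w_{k+1})\ge\frac{\|g\|^2}{3L}\ge\frac{\theta\|F(w_k)\|^2}{3L(1+\omega)^2}\ge\frac\theta{2\kappa}\big(\Phi(w_k)-\Phi(u)\big).$$
This proves (8) and completes the induction. With (7) we also obtain
$$\|u-w_k\|\le\sqrt\kappa\,\|u-w_l\|\qquad\text{for }l\le k.\tag{10}$$

To prove (9), let $\Gamma$ be a grid, $v=u\mathbf 1_\Gamma$, and $\sigma=\|u-v\|$. Assume that $\|u-w_k\|>4\kappa^{3/2}\sigma$. We have to show that $\#\Lambda_{k+1}\le2^{14}\kappa^4\#\Gamma$. Fix $l\le k$. By (10), $\|u-w_l\|\ge4\kappa\sigma$.

*First, $\Gamma\cup\Lambda_l$ carries a fixed part of the residual.* The vector $v-w_l$ is supported in this set, and $\|F(v)\|\le L\sigma$. Strong monotonicity therefore gives
$$\|F(w_l)\mathbf 1_{\Gamma\cup\Lambda_l}\|\ge\gamma\|v-w_l\|-L\sigma\ge\gamma\|u-w_l\|-2L\sigma\ge\frac\gamma2\|u-w_l\|\ge\frac{\|F(w_l)\|}{2\kappa}.$$
Consequently,
$$e_l(\Gamma\cup\Lambda_l)\ge\Big(\frac{1-\omega}{2\kappa}-\omega\Big)^2\ge\Big(\frac7{16\kappa}\Big)^2\ge3\theta.\tag{11}$$

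*Second, $\Gamma$ receives a fixed part of the payments:*
$$a_l(\Gamma)\ge\frac{\theta^2m_l}{32}.\tag{12}$$
We may assume that $m_l>0$. Let $\Lambda''=\operatorname{supp}x_l\supset\Lambda_l$. The prices outside $\Lambda_l$ exceed $\frac12$, and the total budget is $\theta m_l/32$. Hence $\#(\Lambda''\setminus\Lambda_l)\le\theta m_l/16$.

If $e_l(\Lambda'')\ge2\theta$, Theorem 3 would give $m_l\le(8/\theta)(\theta m_l/16)=m_l/2$, which is impossible. Thus $e_l(\Lambda'')<2\theta$, and (11) gives $e_l(\Gamma\setminus\Lambda'')\ge\theta$. Now (12) follows from (2).

An index receives at most $1$ during the whole iteration. Summing (12) therefore gives
$$\sum_{l\le k}m_l\le32\,\theta^{-2}\,\#\Gamma.$$
Every element of $\Lambda_{k+1}$ was either selected in some Step 2 or has received at least $\frac12$. Hence
$$\#\Lambda_{k+1}\le\Big(1+\frac\theta{16}\Big)\sum_{l\le k}m_l\le64\,\theta^{-2}\,\#\Gamma=2^{14}\kappa^4\,\#\Gamma.\qquad∎$$

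**Remark 3.** The method of [14] also works without coarsening the iterates. It uses unconstrained index sets and is optimal in the sense of algebraic rates. Estimate (9) assumes nothing about the decay of $\sigma_N(u)$. For finite elements in the plane, instance optimality was proved in [13] by a different argument.

## 7. Complexity for a Semilinear Equation

We now assume (W1)–(W3) and consider
$$-\Delta u+u+\beta u^3=f\quad\text{in }(0,1)^d\tag{13}$$
with natural boundary conditions and $f\in(H^1)'$. Here $\beta\ge0$, and $\beta=0$ if $d\ge4$.

We identify functions with their coefficients in the basis $\{\Psi_\lambda\}$, and $f$ with $(\langle f,\Psi_\lambda\rangle)_\lambda$. The energy and its gradient are
$$\Phi(v)=\tfrac12\|v\|_{H^1}^2+\tfrac\beta4\|v\|_{L_4}^4-\langle f,v\rangle,\qquad F(v)=Av+\beta\big(\langle v^3,\Psi_\lambda\rangle\big)_\lambda-f,$$
where $A$ is the Gram matrix in $H^1$. The assumptions of Section 6 hold, since $H^1\subset L_4$ when $\beta\ne0$. It remains to evaluate $F$ on grids. For the linear part we adapt the compression argument of [8].

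For a finite set $X\subset[0,1]$ put
$$U(X)=\{K\in T:\operatorname{dist}(\xi_K,X\cup\{0,1\})\le C2^{-|K|}\}.$$
By (W2), this set is closed under taking parents and has $O(1+\#X)$ nodes at each depth. By (W3), a piecewise polynomial of degree at most $3D$ with knots in $X$ is orthogonal to $\psi_K$ for all $K\notin U(X)$.

**Lemma 4.** *Let $A_k$ retain those entries of $A$ for which the depths differ by at most $k$ in every coordinate. Then $\|A-A_k\|\lesssim2^{-k/2}$. If $w$ is supported in a grid $\Gamma$, then $A_kw$ and a grid containing its support can be computed in $O((k+1)^d\#\Gamma)$ operations.*

**Proof.** Let $X_I$ be the set of knots of $\psi_I$, and let $|K|\ge|I|$. The numbers $\langle\psi_I,\psi_K\rangle$ and $2^{-|I|-|K|}\langle\psi_I',\psi_K'\rangle$ are $O(2^{-(|K|-|I|)/2})$. They vanish unless the supports meet and $K\in U(X_I)$; for the second number, integrate by parts.

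The part of $A$ with a given vector $j\in\mathbf Z^d$ of depth differences therefore has $O(1)$ entries in each row and column, each of size $O(2^{-|j|_1/2})$. Summation over $|j|_\infty>k$ gives the norm bound. It also follows that a column of $A_k$ has $O((k+1)^d)$ entries.

It remains to count ancestors. Let $V(I)$ consist of

- the $K\in U(X_I)$ with $|I|<|K|\le|I|+k$, and
- the $K$ with $|K|=|I|$ and $|\xi_K-\xi_I|\le2C2^{-|I|}$.

Then $\#V(I)\lesssim k+1$. Suppose that $I$ and $K$ give a nonzero retained univariate entry, and let $K'\preceq K$. If $|K'|>|I|$, then $K'\in V(I)$. Otherwise let $I'$ be the ancestor of $I$ of depth $|K'|$. A common point of the supports of $\psi_I$ and $\psi_K$ lies within $C2^{-|K'|}$ of both $\xi_{I'}$ and $\xi_{K'}$, so $K'\in V(I')$.

Thus all ancestors of $\operatorname{supp}A_kw$ lie in $\bigcup_{\lambda\in\Gamma}\prod_iV(\lambda_i)$. This set has $O((k+1)^d\#\Gamma)$ elements. ∎

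**Lemma 5.** *Let $w$ be supported in a grid $\Lambda$, with $\|w\|\le4R$ and $\|w\|_{G_\infty^\alpha}\le M$. For $n\ge1$, one can compute $F(w)+f$ up to an error $O(2^{-n})$, together with a grid containing the support of the result, in $O(\#\Lambda+2^{n/\alpha})$ operations. The procedure and the error constant do not depend on $\alpha$ or $M$.*

**Proof.** Put $v_{n+1}=w$. For $i=n,\dots,0$, apply Theorem 3 to $v_{i+1}^2$, with the empty initial grid, $\eta=4^{-i}$, and $\vartheta=\frac12$. Call the result $\Gamma_i$, and put $v_i=v_{i+1}\mathbf 1_{\Gamma_i}$. Restriction does not increase $\sigma_N$, so $\#\Gamma_i\lesssim2^{i/\alpha}$. The total cost is $O(\#\Lambda+2^{n/\alpha})$.

Set $w^0=v_0$ and $w^i=v_i-v_{i-1}$ for $1\le i\le n$. Then
$$\operatorname{supp}w^i\subset\Gamma_i,\qquad\|w^i\|\lesssim2^{-i},\qquad v_n=\sum_{i=0}^nw^i,\qquad\|w-v_n\|\le2^{-n}.$$
By the Lipschitz property of $F$, it suffices to treat $v_n$.

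*The linear term.* We replace $Av_n$ by $\sum_iA_{4(n-i)}w^i$. By Lemma 4, the error is $O(\sum_i2^{-2(n-i)}2^{-i})=O(2^{-n})$. The cost is $O(\sum_i(n-i+1)^d2^{i/\alpha})=O(2^{n/\alpha})$.

*The cubic term.* Here $d\le3$. If the coefficients of $v$ are supported in $\{h\ge l\}$, then the Gagliardo–Nirenberg inequality and (W1) give
$$\|v\|_{L_4}\lesssim\|v\|_{L_2}^{1/4}\|v\|_{H^1}^{3/4}\lesssim2^{-l/4}\|v\|.\tag{14}$$
By duality,
$$\big\|(\langle g,\Psi_\lambda\rangle)_{h(\lambda)\ge l}\big\|\lesssim2^{-l/4}\|g\|_{L_{4/3}}.\tag{15}$$

Let $w^{i,l}$ be the restriction of $w^i$ to $\{h=l\}$, and put $\alpha'=\alpha+1/(4d)$. Then
$$\|w^{i,l}\|_{L_4}\lesssim2^{-i-l/4},\qquad\#\operatorname{supp}w^{i,l}\lesssim\min(2^{i/\alpha},2^{dl})\le2^{(i+l/4)/\alpha'}.$$
The sums $z_j=\sum_{4i+l=j}w^{i,l}$ therefore satisfy
$$\|z_j\|_{L_4}\lesssim(j+1)2^{-j/4},\qquad\#\operatorname{supp}z_j\lesssim(j+1)2^{j/(4\alpha')}.$$

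Let $m\ge0$ be the least integer with $(m+1)^52^{-m/4}\le2^{-n}$, so that $m=4n+O(\log(n+1))$. Put
$$g=\sum_{j_1+j_2+j_3\le m}z_{j_1}z_{j_2}z_{j_3},$$
where the products are products of functions. Hölder's inequality gives $\|g\|_{L_{4/3}}\lesssim1$ and
$$\|v_n^3-g\|_{L_{4/3}}\lesssim\sum_{j>m}(j+1)^52^{-j/4}\lesssim2^{-n}.$$
By (15), it suffices to compute $\langle g,\Psi_\lambda\rangle$ for $h(\lambda)\le4n$.

The function $g$ is a linear combination of $O(m^52^{m/(4\alpha')})$ products of three basis functions. Each is a tensor product of piecewise polynomials of degree at most $3D$, with knot sets $X_1,\dots,X_d$ of bounded size. Its required nonzero inner products lie in the grid
$$\big(U(X_1)\times\dots\times U(X_d)\big)\cap\{h\le4n\}.$$
This grid has $O(n^d)$ elements, and each inner product is computed exactly in $O(1)$ operations. The total cost is at most a power of $n$ times $2^{n/\alpha'}$, up to a constant. Since $\alpha'>\alpha$, this is $O(2^{n/\alpha})$. ∎

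**Theorem 6.** *Assume* (W1)–(W3). *Let the solution of* (13) *belong to $G_\infty^\alpha(H^1)$ for some $\alpha>0$. Suppose that for every $\delta>0$ a vector within distance $\delta$ of $f$, and a grid containing its support, can be computed in $O(1+\delta^{-1/\alpha})$ operations.*

*Then the algorithm of Section 6 can be run, without knowledge of $\alpha$, so that it reaches an $H^1$ error of at most $\varepsilon$ in $O(\varepsilon^{-1/\alpha})$ operations as $\varepsilon\to0$. Estimate* (9) *holds at every step.*

**Proof.** We use the explicit update in Step 5 and work in stages with tolerances $\delta_j=2^{-j}\gamma R$, $j\ge0$. In stage $j$, compute $r$ with $\|r+F(w_k)\|\le\delta_j$, using Lemma 5 and the assumption on $f$.

If $\omega\|r\|\ge\delta_j$, take $r_k=r$, carry out Steps 2–5, and repeat. Otherwise pass to stage $j+1$. In that case $\|F(w_k)\|\le(1+1/\omega)\delta_j$, which bounds the error by a known multiple of $\delta_j$. We stop when this bound is at most $\varepsilon$.

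At the start of stage $j$ we have $\|F(w_k)\|\lesssim\delta_j$. A step is taken only if $\|F(w_k)\|\ge(1/\omega-1)\delta_j$. By (7) and (8), each stage therefore contains $O(1)$ steps.

For a step in stage $j$, estimate (9) gives
$$\delta_j\lesssim\|u-w_k\|\lesssim(\#\Lambda_{k+1})^{-\alpha},$$
so $\#\Lambda_{k+1}\lesssim\delta_j^{-1/\alpha}$. With (10) we also obtain, for $1\le N<\#\Lambda_{k+1}$,
$$\sigma_N(w_{k+1})\le\sigma_N(u)+\|u-w_{k+1}\|\lesssim N^{-\alpha}.$$
For larger $N$ the left side vanishes. The iterates are thus bounded in $G_\infty^\alpha$, and Lemma 5 applies with a fixed $M$.

Each evaluation of the residual in stage $j$ costs $O(1+\delta_j^{-1/\alpha})$ operations. By Theorem 3 and Lemma 2(b), so does each execution of Steps 2–5. Summation over the stages proves the theorem. ∎

**Remark 4.** Nonlinear terms were treated with optimal complexity for isotropic wavelet trees in [9]. For tensor product expansions, Schwab and Stevenson [23] evaluate them by interpolation on multi-trees. Lemma 5 instead uses the polynomial form of the nonlinearity and the gain in (14). For linear problems, the routines of [18], [19] are an alternative to Lemma 4. The constants in Theorem 6 depend on $d$, and we make no complexity claim for other nonlinearities.

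**Remark 5.** The proofs of Theorems 2, 3, and 5 use only the order structure of the indices. They remain valid if the $d$ factors are different trees. Taking paths as factors gives the same results for downward closed sets of polynomial degrees.
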